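\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\Sides}{\mathscr{S}}
\newcommand{\Ne}{\mathcal{N}}
\newcommand{\E}{\mathscr{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Uad}{\mathbb{U}_{\mathrm{ad}}}
\newcommand{\ysf}{\mathsf{y}}
\newcommand{\psf}{\mathsf{p}}
\newcommand{\usf}{\mathsf{u}}
\newcommand{\fsf}{\mathsf{f}}
\newcommand{\asf}{\mathsf{a}}
\newcommand{\bsf}{\mathsf{b}}
\newcommand{\ey}{e_{\bar{\ysf}}}
\newcommand{\ep}{e_{\bar{\psf}}}
\newcommand{\eu}{e_{\bar{\usf}}}
\newcommand{\jump}[1]{\llbracket \nabla #1\cdot\nu\rrbracket}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}

\title{Maximum--norm a posteriori error estimates for an optimal control problem: a proof by the maximum principle}
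\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the max-norm error estimator of Allendes, Ot\'arola, Rankin and Salgado for box-constrained, linear--quadratic control of the Poisson equation is reliable up to one logarithmic factor and efficient up to oscillation. The setting is theirs: square integrable data, Lipschitz polytopes in two or three dimensions, and linear elements on shape regular meshes. The proof needs neither bounds for the Green's function of the domain nor regularity up to the boundary.

\medskip\noindent
\textbf{Keywords} Optimal control $\cdot$ Finite elements $\cdot$ Pointwise a posteriori estimates $\cdot$ Fundamental solution $\cdot$ Maximum principle

\smallskip\noindent
\textbf{Mathematics Subject Classification} 49M25 $\cdot$ 65N15 $\cdot$ 65N30
\end{abstract}

\section{Introduction}

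Fix $d\in\{2,3\}$ and a bounded Lipschitz polytopal domain $\Omega\subset\R^d$, which need not be convex. For data $\fsf,\ysf_\Omega\in L^2(\Omega)$, a parameter $\lambda>0$ and real numbers $\asf\le\bsf$, consider the problem
\begin{equation}\label{eq:min}
\min\ \frac12\|\ysf-\ysf_\Omega\|_{L^2(\Omega)}^2+\frac\lambda2\|\usf\|_{L^2(\Omega)}^2
\end{equation}
among the pairs $(\ysf,\usf)$ with
\begin{equation}\label{eq:constraints}
-\Delta\ysf=\fsf+\usf\ \text{ in }\Omega,\qquad \ysf=0\ \text{ on }\partial\Omega,\qquad
\usf\in\Uad:=\{v\in L^2(\Omega):\asf\le v\le\bsf\text{ a.e.}\}.
\end{equation}
Allendes, Ot\'arola, Rankin and Salgado \cite{AORS} introduced a residual estimator for the max-norm error in the state, the adjoint state and the control; see \cite{ORS} for the journal version. Their main result \cite[Theorem 1]{AORS} is its reliability, which we reprove as Theorem~\ref{th:rel}, with the same hypotheses and the same logarithmic factor.

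The proof in \cite{AORS} is a perturbation argument built on two cited results. One is the $W^{1,r}$ regularity, with $r>d$, of Jerison and Kenig \cite{JK}. The other is a max-norm a posteriori estimate for the Poisson equation \cite[Lemma 4.2]{AORS2}, which descends from \cite{Nochetto,DDP,DK}. It is obtained by testing the residual with the Green's function of $\Omega$, and it depends on a weak-type bound for the gradient of that function and an $L^1$ bound, valid up to the boundary, for its second derivatives away from the pole \cite[Proposition 4.1]{AORS2}.

We use neither result. We extend the residual to test functions with arbitrary boundary values, in such a way that it annihilates every continuous piecewise affine function. It can then be tested with the explicit fundamental solution of $\R^d$. The resulting potential differs from the error by a harmonic function, so that, by the maximum principle, the boundary costs only a factor of~$2$. The same observation gives the $L^2$ to $L^\infty$ stability for which \cite{JK} was needed. Apart from textbook facts on Sobolev spaces and harmonic functions, the only tool is the Scott--Zhang interpolant.

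Several ingredients have precedents. Schatz \cite{Schatz} combined a larger domain with a discrete maximum principle in a priori analysis, and the continuous maximum principle underlies the a posteriori estimates of \cite{NSV}. Free-space kernels are used to compute pointwise errors in \cite{IH}, and Green's functions of balls give localized estimates, with a pollution term, in \cite{GL}. Separating near and far elements is standard in this subject. Our treatment of the control constraint condenses the monotonicity argument of \cite{KRS,AORS}, see also \cite{GKVW}, and the efficiency proof is a variant of the bubble function technique \cite{Verfurth}. What we believe to be new is the derivation of the global max-norm bound from the fundamental solution alone, in Lemmas~\ref{le:max} and~\ref{le:poisson}.

\section{Notation}

Throughout, $\T$ belongs to a shape regular family of conforming simplicial meshes of $\bar\Omega$, and
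\[
h_T=\diam T,\qquad h_{\min}=\min_{T\in\T}h_T,\qquad \ell_\T=|\log h_{\min}|.
\]
We write $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$. The constant hidden in $\lesssim$ may depend on $\Omega$, $\lambda$ and shape regularity, and on nothing else.

The space $\V(\T)$ consists of the continuous piecewise affine functions that vanish on $\partial\Omega$, and $\Sides$ is the set of interior sides. On $S=T^+\cap T^-\in\Sides$, a function $z_\T\in\V(\T)$ has the constant jump $\jump{z_\T}=\nu^+\cdot\nabla z_\T|_{T^+}+\nu^-\cdot\nabla z_\T|_{T^-}$, where the unit normal $\nu^\pm$ points into $T^\pm$. The patch $\Ne_T$ consists of $T$ and the elements that share a side with it, and is identified with their union. The larger patch $\omega_T$ is the union of all elements that meet $T$. By shape regularity, $h_T^d\lesssim|T|$ and $\diam\omega_T\le\kappa h_T$ for a fixed $\kappa\ge1$.

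Let $\Phi$ be the fundamental solution of $-\Delta$, that is, $\Phi(\xi)=-(2\pi)^{-1}\log|\xi|$ if $d=2$ and $\Phi(\xi)=(4\pi|\xi|)^{-1}$ if $d=3$, and put $\Phi_x=\Phi(\cdot-x)$. Differentiation gives
\begin{equation}\label{eq:Phi}
|\nabla\Phi(\xi)|\lesssim|\xi|^{1-d},\qquad |D^2\Phi(\xi)|\lesssim|\xi|^{-d}.
\end{equation}
We fix $q=4/3$. In both dimensions, $\Phi\in W^{1,q}_{\mathrm{loc}}(\R^d)$ and $W^{1,q}(\Omega)\hookrightarrow L^2(\Omega)$.

The Scott--Zhang operator $I$ \cite[Theorem 2.1 and Section 4]{SZ} is a linear projection of $W^{1,q}(\Omega)$ onto the space of \emph{all} continuous piecewise affine functions. It maps $W^{1,q}_0(\Omega)$ into $\V(\T)$, and for $v\in W^{1,q}(\Omega)$ and $T\in\T$ it satisfies
\begin{equation}\label{eq:SZ}
\|v-Iv\|_{L^q(T)}+h_T\|\nabla(v-Iv)\|_{L^q(T)}\lesssim h_T\|\nabla v-c\|_{L^q(\omega_T)}\qquad\forall c\in\R^d.
\end{equation}
The estimate is usually stated for $c=0$. The general case follows because subtracting an affine function from $v$ does not change $v-Iv$.

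\section{Optimal control problem}

For $g\in L^2(\Omega)$, define $Kg\in H^1_0(\Omega)$ by $(\nabla Kg,\nabla v)=(g,v)$ for all $v\in H^1_0(\Omega)$. Its Galerkin approximation $K_\T g\in\V(\T)$ satisfies the same identity for all $v\in\V(\T)$. The operator $K$ is bounded and self-adjoint on $L^2(\Omega)$. The function $\Pi(s)=\min\{\bsf,\max\{\asf,s\}\}$ is nondecreasing and $1$-Lipschitz, whence
\begin{equation}\label{eq:Pi}
|\Pi(s)-\Pi(t)|^2\le(\Pi(s)-\Pi(t))(s-t)\qquad\forall s,t\in\R.
\end{equation}
In this notation, the optimality system of \eqref{eq:min}--\eqref{eq:constraints} is \cite[Chapter 2]{Troltzsch}
\begin{equation}\label{eq:opt}
\bar\ysf=K(\fsf+\bar\usf),\qquad \bar\psf=K(\bar\ysf-\ysf_\Omega),\qquad \bar\usf=\Pi(-\bar\psf/\lambda).
\end{equation}
The scheme of \cite{AORS} seeks $\bar\ysf_\T,\bar\psf_\T\in\V(\T)$ and $\bar\usf_\T\in\Uad\cap\V(\T)$ with
\begin{equation}\label{eq:optT}
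\begin{gathered}
\bar\ysf_\T=K_\T(\fsf+\bar\usf_\T),\qquad \bar\psf_\T=K_\T(\bar\ysf_\T-\ysf_\Omega),\\
(\bar\psf_\T+\lambda\bar\usf_\T,v-\bar\usf_\T)\ge0\qquad\forall v\in\Uad\cap\V(\T).
\end{gathered}
\end{equation}
The errors $\ey=\bar\ysf-\bar\ysf_\T$, $\ep=\bar\psf-\bar\psf_\T$ and $\eu=\bar\usf-\bar\usf_\T$ are measured by
\[
\|(\ey,\ep,\eu)\|_\Omega^2=\|\ey\|_{L^\infty(\Omega)}^2+\|\ep\|_{L^\infty(\Omega)}^2+\|\eu\|_{L^\infty(\Omega)}^2.
\]

\section{A posteriori error analysis: reliability}

For $z_\T\in\V(\T)$, $g\in L^2(\Omega)$ and $T\in\T$, set
\begin{equation}\label{eq:eta}
\eta(z_\T,g;T)=h_T^{2-d/2}\|g\|_{L^2(T)}+h_T\|\jump{z_\T}\|_{L^\infty(\partial T\setminus\partial\Omega)}.
\end{equation}
The three indicators of \cite{AORS} are
\begin{gather*}
\E_\ysf(T)=\eta(\bar\ysf_\T,\fsf+\bar\usf_\T;T),\qquad
\E_\psf(T)=\eta(\bar\psf_\T,\bar\ysf_\T-\ysf_\Omega;T),\\
\E_\usf(T)=\|\Pi(-\bar\psf_\T/\lambda)-\bar\usf_\T\|_{L^\infty(T)}.
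\end{gather*}
Their maxima over $T\in\T$ are denoted by $\E_\ysf(\T)$, $\E_\psf(\T)$ and $\E_\usf(\T)$. With either argument, $T$ or $\T$, we put $\E=(\E_\ysf^2+\E_\psf^2+\E_\usf^2)^{1/2}$.

The first lemma takes the place of all estimates for the Green's function.

\begin{lemma}[comparison with the whole space]\label{le:max}
Let $F$ be a bounded linear functional on $W^{1,q}(\Omega)$. If $e\in H^1_0(\Omega)$ satisfies $(\nabla e,\nabla v)=F(v)$ for all $v\in H^1_0(\Omega)$, then
\[
\|e\|_{L^\infty(\Omega)}\le2\sup_{x\in\Omega}|F(\Phi_x)|.
\]
\end{lemma}

\begin{proof}
Translations are continuous in $L^q$, so $x\mapsto\Phi_x$ is continuous from $\R^d$ to $W^{1,q}(\Omega)$. In particular, $w(x):=F(\Phi_x)$ is continuous on $\R^d$. Every $\psi\in C_0^\infty(\R^d)$ has the representation $\psi=-\int_{\R^d}\Delta\psi(x)\,\Phi_x\,dx$, and the integral converges in $W^{1,q}(\Omega)$. Applying $F$ gives
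\[
-\int_{\R^d}w\,\Delta\psi=F(\psi|_\Omega).
\]
Take an open ball $B\supset\bar\Omega$. As $q\le2$, the right hand side is a bounded functional on $H^1_0(B)$. By the Lax--Milgram and Weyl lemmas, $w|_B$ is therefore the sum of a function in $H^1_0(B)$ and a harmonic function, and so $w\in H^1(\Omega)$.

Choosing $\psi\in C_0^\infty(\Omega)$ now shows that $e-w\in H^1(\Omega)$ is harmonic in $\Omega$. Its trace is $-w$, so the weak maximum principle \cite[Theorem 8.1]{GT} gives $|e-w|\le\sup_\Omega|w|$. Hence $|e|\le2\sup_\Omega|w|$.
\end{proof}

Since $\Phi\in L^2_{\mathrm{loc}}(\R^d)$, the choice $F(v)=(g,v)$ yields
\begin{equation}\label{eq:K}
\|Kg\|_{L^\infty(\Omega)}\lesssim\|g\|_{L^2(\Omega)}\qquad\forall g\in L^2(\Omega).
\end{equation}
A second choice of $F$ yields the a posteriori bound for the Poisson equation.

\begin{lemma}[Poisson equation]\label{le:poisson}
For every $g\in L^2(\Omega)$,
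\[
\|Kg-K_\T g\|_{L^\infty(\Omega)}\lesssim\log\Big(1+\frac{\diam\Omega}{h_{\min}}\Big)\max_{T\in\T}\eta(K_\T g,g;T).
\]
\end{lemma}

\begin{proof}
Write $z_\T=K_\T g$, $e=Kg-z_\T$ and $\eta=\max_{T}\eta(z_\T,g;T)$.

\smallskip\noindent\framebox{Step 1.} Define two bounded functionals on $W^{1,q}(\Omega)$ by
\begin{equation}\label{eq:R}
R(v)=(g,v)+\sum_{S\in\Sides}\int_S\jump{z_\T}\,v,\qquad F(v)=R(v-Iv).
\end{equation}
For $v\in H^1_0(\Omega)$, elementwise integration by parts gives $R(v)=(\nabla e,\nabla v)$, and Galerkin orthogonality gives $R(Iv)=0$ because $Iv\in\V(\T)$. Thus Lemma~\ref{le:max} applies to $e$ and $F$.

Now let $v\in W^{1,q}(\Omega)$ have arbitrary boundary values, and put $\phi=v-Iv$. We use \eqref{eq:eta}, then the scaled Sobolev and trace inequalities on $T$, and then \eqref{eq:SZ}:
\begin{align}
|F(v)|&\le\eta\sum_{T\in\T}\Big(h_T^{d/2-2}\|\phi\|_{L^2(T)}+h_T^{-1}\|\phi\|_{L^1(\partial T)}\Big)\notag\\
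&\lesssim\eta\sum_{T\in\T}h_T^{d-2-d/q}\Big(\|\phi\|_{L^q(T)}+h_T\|\nabla\phi\|_{L^q(T)}\Big)
\lesssim\eta\sum_{T\in\T}A_T(v),\label{eq:F}
\end{align}
where $A_T(v)=h_T^{d-1-d/q}\inf_{c\in\R^d}\|\nabla v-c\|_{L^q(\omega_T)}$.

\smallskip\noindent\framebox{Step 2.} Let $x\in\Omega$, $T\in\T$, $\xi\in T$ and $r=|x-\xi|$. We claim that
\begin{equation}\label{eq:AT}
A_T(\Phi_x)\lesssim\frac{h_T^d}{(h_T+r)^d}.
\end{equation}
If $r\le2\kappa h_T$, take $c=0$. Then $\omega_T$ lies within distance $3\kappa h_T$ of $x$, so \eqref{eq:Phi} gives $\|\nabla\Phi_x\|_{L^q(\omega_T)}\lesssim h_T^{1-d+d/q}$ and $A_T(\Phi_x)\lesssim1$. If $r>2\kappa h_T$, take $c=\nabla\Phi_x(\xi)$. The closed ball of radius $\kappa h_T$ about $\xi$ contains $\omega_T$ and has distance at least $r/2$ from $x$. So \eqref{eq:Phi} gives $|\nabla\Phi_x-c|\lesssim h_Tr^{-d}$ on $\omega_T$ and $A_T(\Phi_x)\lesssim h_T^dr^{-d}$. This proves \eqref{eq:AT}.

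Average \eqref{eq:AT} over $\xi\in T$, use $h_T^d\lesssim|T|$, and insert the result into \eqref{eq:F}. In polar coordinates about $x$,
\[
|F(\Phi_x)|\lesssim\eta\int_\Omega\frac{d\xi}{(h_{\min}+|x-\xi|)^d}
\lesssim\eta\int_0^{\diam\Omega}\frac{dr}{h_{\min}+r}
=\eta\log\Big(1+\frac{\diam\Omega}{h_{\min}}\Big).
\]
Lemma~\ref{le:max} finishes the proof.
\end{proof}

\begin{theorem}[global reliability]\label{th:rel}
Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope, let $\fsf,\ysf_\Omega\in L^2(\Omega)$ and $\lambda>0$, and let $\T$ be conforming and shape regular. If $(\bar\ysf,\bar\psf,\bar\usf)$ solves \eqref{eq:opt} and $(\bar\ysf_\T,\bar\psf_\T,\bar\usf_\T)$ solves \eqref{eq:optT}, then
\[
\|(\ey,\ep,\eu)\|_\Omega\lesssim\max\{1,\ell_\T\}\,\E(\T).
\]
\end{theorem}

\begin{proof}
Call the right hand side $\rho$, and consider the defects
\[
r_\usf=\Pi(-\bar\psf_\T/\lambda)-\bar\usf_\T,\qquad
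r_\ysf=(K-K_\T)(\fsf+\bar\usf_\T),\qquad
r_\psf=(K-K_\T)(\bar\ysf_\T-\ysf_\Omega).
\]
Each has $L^\infty(\Omega)$ norm $\lesssim\rho$. For $r_\usf$ this is the definition of $\E_\usf$. For the other two it is Lemma~\ref{le:poisson}, whose logarithm is at most $\log(1+\diam\Omega)+\ell_\T$.

With $\delta=\Pi(-\bar\psf/\lambda)-\Pi(-\bar\psf_\T/\lambda)$, the systems \eqref{eq:opt} and \eqref{eq:optT} give
\begin{equation}\label{eq:loop}
\ey=K\eu+r_\ysf,\qquad \ep=K\ey+r_\psf,\qquad \eu=\delta+r_\usf.
\end{equation}
Hence $\ep=K^2\delta+\sigma$, where $\sigma=K^2r_\usf+Kr_\ysf+r_\psf$ satisfies $\|\sigma\|_{L^2(\Omega)}\lesssim\rho$. By \eqref{eq:Pi} and the self-adjointness of $K$,
\[
\lambda\|\delta\|_{L^2(\Omega)}^2\le-(\ep,\delta)=-\|K\delta\|_{L^2(\Omega)}^2-(\sigma,\delta)\le\|\sigma\|_{L^2(\Omega)}\|\delta\|_{L^2(\Omega)}.
\]
So $\|\delta\|_{L^2(\Omega)}\lesssim\rho$, and therefore $\|\eu\|_{L^2(\Omega)}\lesssim\rho$. Now read \eqref{eq:loop} from left to right. By \eqref{eq:K}, the first identity gives $\|\ey\|_{L^\infty(\Omega)}\lesssim\rho$, and then the second gives $\|\ep\|_{L^\infty(\Omega)}\lesssim\rho$. Since $|\delta|\le|\ep|/\lambda$, the third gives $\|\eu\|_{L^\infty(\Omega)}\lesssim\rho$.
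\end{proof}

\begin{remark}[other discrete controls]
The set $\Uad\cap\V(\T)$ is nonempty only if $\asf\le0\le\bsf$, so the scheme \eqref{eq:optT} presupposes this condition. The proof uses only the two equations in \eqref{eq:optT}, and not the variational inequality. It therefore applies, for any $\asf\le\bsf$, to every $\bar\usf_\T\in L^\infty(\Omega)$ with its discrete state and adjoint state.
\end{remark}

\section{A posteriori error analysis: efficiency}

For completeness we also prove the lower bounds of \cite[Section 5]{AORS}. Let $\mathcal P_\T g$ be the best $L^2(\Omega)$ approximation of $g$ by possibly discontinuous piecewise affine functions, and set
\[
\osc_\T(g;\Ne_T)^2=\sum_{T'\in\Ne_T}h_{T'}^{4-d}\|g-\mathcal P_\T g\|_{L^2(T')}^2.
\]
One lemma covers the state and the adjoint equation. Its test functions are smooth, so no integrals of the error over sides appear.

\begin{lemma}[local efficiency of $\eta$]\label{le:eff}
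Let $g\in L^2(\Omega)$, $\mu\in L^\infty(\Omega)$, $z_\T\in\V(\T)$ and $e=K(g+\mu)-z_\T$. For every $T\in\T$,
\[
\eta(z_\T,g;T)\lesssim\|e\|_{L^\infty(\Ne_T)}+h_T^2\|\mu\|_{L^\infty(\Ne_T)}+\osc_\T(g;\Ne_T).
\]
\end{lemma}

\begin{proof}
Call the right hand side $M$ and write $P=\mathcal P_\T g$. Suppose that $v\in C_0^\infty(\Omega)$ is supported in $\Ne_T$ and that $|v|+h_T^2|\Delta v|\lesssim1$. Integration by parts and H\"older's inequality give
\begin{equation}\label{eq:test}
\Big|(P,v)+\sum_{S\in\Sides}\int_S\jump{z_\T}\,v\Big|=\big|(e,\Delta v)+(\mu+g-P,v)\big|\lesssim h_T^{d-2}M.
\end{equation}
Fix a smooth function $\beta\ge0$ that has compact support in the open unit ball and equals $1$ on the concentric ball of radius $1/2$. Let $\beta_B$ be its translated and dilated copy on a ball $B$.

\smallskip\noindent\framebox{Step 1.} Let $T'\in\Ne_T$ be such that $P|_{T'}\ne0$, and let $B$ be the ball inscribed in $T'$. By an inverse inequality, $v=\beta_BP/\|P\|_{L^\infty(T')}$ is admissible in \eqref{eq:test}, and it vanishes on all sides. Equivalence of norms on affine functions and scaling give $h_T^d\|P\|_{L^\infty(T')}\lesssim(P,v)$. Hence $h_T^2\|P\|_{L^\infty(\Ne_T)}\lesssim M$, and the triangle inequality yields $h_T^{2-d/2}\|g\|_{L^2(T)}\lesssim M$.

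\smallskip\noindent\framebox{Step 2.} Let $S\in\Sides$ be a side of $T$. By shape regularity, the union of the two elements that share $S$ contains a ball $B$ that is centered at the barycenter of $S$, has radius comparable to $h_T$, and meets no other side. Take $v=\beta_B$ in \eqref{eq:test}. The jump is constant on $S$, so Step~1 gives
\[
h_T^{d-1}\|\jump{z_\T}\|_{L^\infty(S)}\lesssim h_T^{d-2}M+h_T^d\|P\|_{L^\infty(\Ne_T)}\lesssim h_T^{d-2}M.\qedhere
\]
\end{proof}

\begin{theorem}[local and global efficiency]\label{th:eff}
Under the hypotheses of Theorem~\ref{th:rel}, every $T\in\T$ satisfies
\begin{align*}
\E_\ysf(T)&\lesssim\|\ey\|_{L^\infty(\Ne_T)}+h_T^2\|\eu\|_{L^\infty(\Ne_T)}+\osc_\T(\fsf;\Ne_T),\\
\E_\psf(T)&\lesssim\|\ep\|_{L^\infty(\Ne_T)}+h_T^2\|\ey\|_{L^\infty(\Ne_T)}+\osc_\T(\ysf_\Omega;\Ne_T),\\
\E_\usf(T)&\le\|\eu\|_{L^\infty(T)}+\lambda^{-1}\|\ep\|_{L^\infty(T)}.
\end{align*}
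Consequently,
\[
\E(\T)\lesssim\|(\ey,\ep,\eu)\|_\Omega+\max_{T\in\T}\osc_\T(\fsf;\Ne_T)+\max_{T\in\T}\osc_\T(\ysf_\Omega;\Ne_T).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{le:eff} with $(z_\T,g,\mu)=(\bar\ysf_\T,\fsf+\bar\usf_\T,\eu)$ and with $(z_\T,g,\mu)=(\bar\psf_\T,\bar\ysf_\T-\ysf_\Omega,\ey)$. Piecewise affine summands do not affect the oscillation, so the first two bounds follow. The third comes from $r_\usf=\eu-\delta$ and $|\delta|\le|\ep|/\lambda$. For the global bound, use $h_T\le\diam\Omega$ and maximize over $T$.
\end{proof}

\end{document}
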